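# The global solution of the maximal correlation problem for cone-preserving matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximal correlation problem (MCP) maximizes a positive definite quadratic form $x^\top Ax$ over a product of $m$ unit spheres. Zhang, Liao and Sun proved that the Horst-Jacobi and Gauss-Seidel algorithms reach the global maximizer from nonnegative starting points when $A$ is nonnegative and irreducible. We improve this theorem in three respects. First, irreducibility is unnecessary when the starting point is positive. Secondly, the nonnegative orthant can be replaced by any product of proper cones, one for each sphere, that $A$ leaves invariant, provided the starting point is interior to it. Thirdly, under these assumptions both algorithms obey explicit bounds from the first iteration on, of the same order as those for the power method. For a nonnegative matrix with blocks of size at most $N$ and the uniform starting point, the relative error after $k$ iterations is at most $(\log N)/k$, whatever the number of blocks. If an associated spectral gap $\gamma$ is positive, $O(\gamma^{-1}\log(N/\varepsilon))$ iterations give accuracy $\varepsilon$. Both orders are optimal for these algorithms in the worst case.

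**Keywords** Maximal correlation problem · Multivariate eigenvalue problem · Power method · Gauss-Seidel method · Global maximizer · Invariant cone · Rate of convergence

## 1 Introduction

Canonical correlation analysis summarizes each of several sets of variables by one linear combination, chosen so that the summaries agree as closely as possible. The idea goes back to Hotelling [13] for two sets and to Horst [12] for $m$ sets. It leads to a nonconvex problem whose statistical interpretation depends on finding a global maximizer.

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric and positive definite, and $n=n_1+\dots+n_m\ge2$. We partition $A$ into blocks $A_{ij}\in\mathbb R^{n_i\times n_j}$ and $x\in\mathbb R^n$ into blocks $x_i\in\mathbb R^{n_i}$. The maximal correlation problem (MCP) is

$$r^*:=\max_{x\in\mathcal M}r(x),\qquad r(x):=x^\top Ax,\qquad \mathcal M:=\{x:\|x_i\|_2=1,\ i=1,\dots,m\}.\tag{1.1}$$

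Its first-order condition is the multivariate eigenvalue problem (MEP)

$$Ax=\Lambda x,\qquad x\in\mathcal M,\qquad \Lambda=\operatorname{diag}\{\lambda_1I^{[n_1]},\dots,\lambda_mI^{[n_m]}\}.\tag{1.2}$$

The two standard iterations for (1.2) are the Horst-Jacobi algorithm [12] and the Gauss-Seidel algorithm [5]. For $i=1,\dots,m$ they form, respectively,

$$y_i^{(k)}=\sum_{j=1}^mA_{ij}x_j^{(k)}\qquad\text{and}\qquad y_i^{(k)}=\sum_{j<i}A_{ij}x_j^{(k+1)}+\sum_{j\ge i}A_{ij}x_j^{(k)},$$

and then set $\lambda_i^{(k)}=\|y_i^{(k)}\|_2$ and $x_i^{(k+1)}=y_i^{(k)}/\lambda_i^{(k)}$. Both increase $r$ monotonically [5,19], but both may stop at a local maximizer.

Earlier work on the global solution follows two lines. The first concerns optimality conditions. A solution of (1.2) is a global maximizer if $A-\Lambda$ is negative semi-definite. Hanafi and Ten Berge [11] showed that this condition is also necessary when $m=2$ or $A$ is positive, and Zhang, Liao and Sun [21] extended it to nonnegative $A$. The condition amounts to exactness of a semidefinite relaxation, for which more general criteria based on signs and sparsity are known [14,15,17].

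The second line concerns algorithms. The result closest to ours is [21, Theorem 4.3]: if $A$ is nonnegative and irreducible, both algorithms converge to the global maximizer from nonnegative starting points. Zhang and Liao [20] proved a similar theorem for an alternating variable method, again for nonnegative irreducible $A$. These theorems give no rate. Arguments based on the Kurdyka-Łojasiewicz inequality [3,18] give convergence of the iterates, but not global optimality of the limit. The Perron-Frobenius theory of multi-homogeneous maps [9] does not apply directly, because $\sum_jA_{ij}x_j$ is in general not homogeneous in each $x_j$ separately.

We assume only that $A$ leaves invariant a product $K=K_1\times\dots\times K_m$ of proper cones. This class contains all nonnegative matrices, reducible or not. It also contains matrices that are not nonnegative in any orthonormal bases of the blocks. Our main result, Theorem 4.6, states that both algorithms converge to a global maximizer from every $x^{(0)}\in\mathcal M\cap\operatorname{int}K$, and that

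$$1-\frac{r(x^{(k)})}{r^*}\le\min\left\{\frac{2\log(1/\delta)}{k},\ \frac6\delta\Big(1+\frac\gamma4\Big)^{-k}\right\},\qquad k\ge1.$$

Here $\delta$ is the distance from $x^{(0)}$ to the boundary of $K$, and $\gamma\ge0$ is the spectral gap defined in Sect. 3. For the Horst-Jacobi algorithm we also prove $r(x^{(k)})\ge\delta^{2/(2k+1)}r^*$. There is no other dependence on $m$, the dimensions, the cones or the entries of $A$. We know of no earlier bounds of this kind for arbitrary $m$, even for positive matrices.

The main tool is a relative entropy on $K$, defined by integrating squared distances to the cone. Telescoping an entropy along an iteration is Arimoto's idea [2]. Our definition is modelled on Frenkel's integral formula for quantum relative entropy [8], with Euclidean projections in place of traces of positive parts.

Section 2 establishes the optimality condition for cone-preserving matrices, and Sect. 3 treats uniqueness. Section 4 proves the main theorem. Section 5 compares it with the classical eigenvalue problem and shows that the rates are sharp. Section 6 estimates the multivariate eigenvalues, and Sect. 7 concludes.

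## 2 Global optimality for the MCP with cone-preserving A

A cone is *proper* if it is closed, convex, pointed and has nonempty interior. The dual $K^*=\{b:b^\top a\ge0\text{ for all }a\in K\}$ of a proper cone is proper. From now on $K=K_1\times\dots\times K_m$, where each $K_i\subset\mathbb R^{n_i}$ is proper.

**Definition 2.1** A matrix $T\in\mathbb R^{n\times n}$ is *$K$-nonnegative* if $TK\subseteq K$, or equivalently if $T_{ij}K_j\subseteq K_i$ for all $i,j$.

If $A$ is $K$-nonnegative, symmetry gives $A_{ij}K_j^*\subseteq K_i^*$ as well. A shift $A+cI^{[n]}$ with $c\ge0$ preserves $K$-nonnegativity and the maximizers. An indefinite matrix can therefore be treated after a shift, and the bounds below then refer to the shifted matrix.

We need two standard facts about the spectral radius $\rho$ (cf. [4, Chap. 1]).

**Lemma 2.2** *(i) If $T$ is $K$-nonnegative and $Tv=v$ for some $v\in\operatorname{int}K$, then $\rho(T)=1$.*

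*(ii) If $T_1,T_2,T_3$ are $K$-nonnegative and $\zeta_1,\zeta_2,\zeta_3$ are complex numbers of modulus one, then $\rho(\sum_j\zeta_jT_j)\le\rho(\sum_jT_j)$.*

*Proof* (i) The set $\{y:v\pm y\in K\}$ is a bounded neighbourhood of $0$ that $T$ maps into itself. Hence the powers of $T$ are bounded.

(ii) For $a\in K$ and $b\in K^*$, expanding the power gives $|b^\top(\sum\zeta_jT_j)^la|\le b^\top(\sum T_j)^la$. Both cones span $\mathbb R^n$, so Gelfand's formula gives the claim. □

**Theorem 2.3** *Suppose $A$ is $K$-nonnegative. Then the MEP has a solution pair $(x^*,\Lambda^*)$ such that $x^*\in K\cap K^*$ and $A-\Lambda^*$ is negative semi-definite. Moreover, for any solution pair $(x,\Lambda)$, the following are equivalent: $x$ is a global maximizer; $\Lambda=\Lambda^*$; $A-\Lambda$ is negative semi-definite.*

*Proof* The interiors of $K$ and $K^*$ meet. Otherwise some $g\ne0$ would be nonnegative on $K$ and nonpositive on $K^*$, giving $g\in K^*$ and $g^\top g\le0$. Choose $u$ in both interiors, and let $A_\epsilon=A+\epsilon uu^\top$ with $\epsilon>0$. The set

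$$\Sigma=\{x\in K\cap K^*:u_i^\top x_i=1,\ i=1,\dots,m\}$$

is nonempty, compact and convex. For $x\in\Sigma$, let $\hat x$ have blocks $x_i/\|x_i\|_2$, and put $y=A_\epsilon\hat x\in K^*\cap\operatorname{int}K$. The continuous map sending $x$ to the vector with blocks $y_i/(u_i^\top y_i)$ takes $\Sigma$ into itself.

Brouwer's theorem now yields $v_\epsilon\in\mathcal M\cap K^*\cap\operatorname{int}K$ with $A_\epsilon v_\epsilon=\Lambda_\epsilon v_\epsilon$, where $\Lambda_\epsilon$ is positive definite and of the form (1.2). By Lemma 2.2(i), $\rho(\Lambda_\epsilon^{-1}A_\epsilon)=1$, so $\Lambda_\epsilon-A_\epsilon$ is positive semi-definite. The pairs $(v_\epsilon,\Lambda_\epsilon)$ are bounded as $\epsilon\to0$, and any limit point serves as $(x^*,\Lambda^*)$.

For $x\in\mathcal M$ we have

$$r(x)=\sum_{i=1}^m\lambda_i^*-x^\top(\Lambda^*-A)x.\tag{2.1}$$

Thus $r^*=\sum_i\lambda_i^*$, and the global maximizers are the points of $\mathcal M\cap\ker(\Lambda^*-A)$. If $(x,\Lambda)$ is a solution pair with $x$ a global maximizer, then $\Lambda x=\Lambda^*x$, so $\Lambda=\Lambda^*$ and $A-\Lambda$ is negative semi-definite. Conversely, if $A-\Lambda$ is negative semi-definite, then (2.1) with $\Lambda$ in place of $\Lambda^*$ shows that $x$ is a global maximizer. □

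The choice $K=\mathbb R^n_+$ gives [21, Theorem 2.3]. Here are two other classes.

*Example 1* Let $A_{ii}=I^{[n_i]}$. Suppose there are unit vectors $u_i$ and numbers $\beta_{ij}\ge0$ with

$$\|A_{ij}-\beta_{ij}u_iu_j^\top\|_2\le\beta_{ij}/2,\qquad i\ne j.$$

This describes sets of variables that share one dominant factor. The cones $K_i=\{y:u_i^\top y\ge\|y\|_2/\sqrt2\}$ are self-dual. For unit vectors $a\in K_i$ and $b\in K_j$ we have $a^\top A_{ij}b\ge\beta_{ij}/2-\beta_{ij}/2=0$. Hence $A$ is $K$-nonnegative.

For instance, take $m=3$, $n_i=30$ and $A_{ij}=\frac13\operatorname{diag}\{1,-\frac13I^{[29]}\}$ for $i\ne j$. Then $\operatorname{tr}(A_{12}A_{23}A_{31})<0$. This trace is unchanged by orthogonal changes of basis within the blocks, so no such change makes $A$ nonnegative. Both properties persist under small perturbations of the off-diagonal blocks.

*Example 2* Let $X_1,\dots,X_m$ be nonconstant random variables with finitely many ordered values, indexed by the vertices of a graph. Identify $\mathbb R^{n_i}$ with the centered functions of $X_i$, with covariance as inner product. Put $A_{ij}f=\mathbb E[f(X_j)\mid X_i]$ on edges and $A_{ij}=0$ on non-edges. Put $A_{ii}=cI^{[n_i]}$, with $c$ larger than the maximum degree. Then (1.1) is equivalent to the network maximal correlation problem [7].

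Suppose $\Pr(X_j\ge t\mid X_i=s)$ is nondecreasing in $s$ for every $t$ and both orientations of every edge. Then $A$ is $K$-nonnegative, where $K_i$ is the cone of nondecreasing centered functions. Schriever [16] used order dependence in a similar way in correspondence analysis.

## 3 Uniqueness of the global solution

For the rest of the paper, assume $A$ is $K$-nonnegative and fix any pair $(x^*,\Lambda^*)$ as in Theorem 2.3. That theorem shows that $\Lambda^*$ is unique, and $\Lambda^*$ is positive definite because $A$ is. Define

$$\langle a,b\rangle_*=\frac{a^\top\Lambda^*b}{r^*},\qquad \|a\|_*^2=\langle a,a\rangle_*,\qquad P=(\Lambda^*)^{-1}A.$$

Every point of $\mathcal M$ has norm one. The matrix $P$ is $K$-nonnegative and self-adjoint for this inner product. Its eigenvalues lie in $(0,1]$, and $Px^*=x^*$. Let $1-\gamma$ be its second largest eigenvalue, counted with multiplicity. We call $\gamma\in[0,1)$ the *spectral gap*.

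**Theorem 3.1** *If $\gamma>0$, then $\pm x^*$ are the only global maximizers. The gap is positive whenever some power $A^l$ maps $K\setminus\{0\}$ into $\operatorname{int}K$. In particular, it is positive when $A$ is nonnegative and irreducible.*

*Proof* The first statement follows from (2.1). Let $\mu=\max_i\lambda_i^*$. Since $P-A/\mu$ is $K$-nonnegative, so is $P^l-(A/\mu)^l$. Hence $P^l$ maps $K\setminus\{0\}$ into $\operatorname{int}K$, and $x^*\in\operatorname{int}K$. Suppose $Py=y$ with $y$ not a multiple of $x^*$. Then the line $x^*+ty$ meets the boundary of $K$ at a nonzero fixed point of $P^l$, which is impossible.

Finally, a nonnegative irreducible matrix with positive diagonal has a positive power. □

## 4 Convergence to the global maximizer

Multiplying $A$ by a positive number changes neither the iterates nor the bounds to be proved. In the lemmas and proofs of this section we therefore take $r^*=\sum_i\lambda_i^*=1$. We write $v=x^*$ and

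$$E(a)=a^\top(\Lambda^*-A)a.$$

Then $E(x)=1-r(x)$ on $\mathcal M$, and for all $a\in\mathbb R^n$,

$$\gamma\big(\|a\|_*^2-\langle v,a\rangle_*^2\big)\le E(a)\le\|a-v\|_*^2.\tag{4.1}$$

### 4.1 A common form of the two algorithms

Split $A=L+B+L^\top$ as follows. For the Horst-Jacobi algorithm, $L=0$ and $B=A$. For the Gauss-Seidel algorithm, $B$ is the block diagonal part of $A$ and $L$ is the strictly lower block triangular part. In both cases $B$ is positive definite, and $L$, $B$ and $L^\top$ preserve $K$ and $K^*$. With $R=B+L^\top$, both algorithms read

$$\Lambda^{(k)}x^{(k+1)}=Lx^{(k+1)}+Rx^{(k)},\qquad\Lambda^{(k)}=\operatorname{diag}\{\lambda_i^{(k)}I^{[n_i]}\}.\tag{4.2}$$

The first lemma is of a standard type; compare [5,18,19].

**Lemma 4.1** *If $x^{(0)}\in\mathcal M\cap\operatorname{int}K$, then the iterates are well defined and lie in $\mathcal M\cap\operatorname{int}K$. The values $r(x^{(k)})$ are nondecreasing, and $x^{(k)}$ converges.*

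*Proof* The block $A_{ii}$ is invertible and preserves $K_i$, so it preserves $\operatorname{int}K_i$. Inductively, $y_i^{(k)}$ is the sum of $A_{ii}x_i^{(k)}\in\operatorname{int}K_i$ and vectors of $K_i$. Thus it lies in $\operatorname{int}K_i$ and is nonzero.

Put $\Delta=x^{(k+1)}-x^{(k)}$. By (4.2), $Ax^{(k+1)}=\Lambda^{(k)}x^{(k+1)}+R\Delta$. Since all blocks are unit vectors, $2\Delta^\top\Lambda^{(k)}x^{(k+1)}=\Delta^\top\Lambda^{(k)}\Delta$. Therefore

$$r(x^{(k+1)})-r(x^{(k)})=2\Delta^\top Ax^{(k+1)}-\Delta^\top A\Delta=\Delta^\top(\Lambda^{(k)}+B)\Delta\ge\Delta^\top B\Delta.$$

We use the following case of [3, Theorem 2.9]. Let $f$ be semi-algebraic and continuous on its compact domain. A sequence in that domain converges if, for some $a,b>0$ and all $k$,

$$f(x^{(k+1)})+a\|\Delta\|_2^2\le f(x^{(k)}),\qquad\operatorname{dist}\big(0,\partial f(x^{(k+1)})\big)\le b\|\Delta\|_2.$$

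Take $f=-r$ on $\mathcal M$ and $f=+\infty$ elsewhere. The first condition was just proved. The second holds because $2(\Lambda^{(k)}-A)x^{(k+1)}=-2R\Delta$ belongs to $\partial f(x^{(k+1)})$. □

### 4.2 A relative entropy on the cone

For $x\in\operatorname{int}K$ and $s\ge0$, let $w(s)$ be the Euclidean projection of $v-sx$ onto $K^*$. Moreau's decomposition, applied in each block, gives

$$v-sx=w(s)-p(s),\qquad w(s)\in K^*,\quad p(s)\in K,\quad w_i(s)^\top p_i(s)=0.\tag{4.3}$$

It also gives $\|w_i(s)\|_2=\operatorname{dist}(sx_i-v_i,K_i)$. Hence $\|w(s)\|_*$ is the distance from $sx-v$ to $K$ in the norm $\|\cdot\|_*$.

The function $w$ is Lipschitz, vanishes for large $s$, and satisfies $w(0)=v$ because $v\in K^*$. These facts ensure that all the integrals below converge. With $t_+=\max\{t,0\}$, define

$$H(x)=\int_0^\infty\Big(\|w(s)\|_*^2-(1-s)_+^2\Big)\frac{ds}s.\tag{4.4}$$

For $K=\mathbb R^n_+$ and $x\in\mathcal M$, this is a weighted sum of Kullback-Leibler divergences between the squared entries of $v_i$ and $x_i$.

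We use Frullani's formula in the following form. If $f$ is Lipschitz, $f(0)=1$, and $f$ vanishes for large $s$, then $\int_0^\infty(f(ts)-f(s))\,ds/s=-\log t$ for $t>0$.

**Lemma 4.2** *Let $x\in\operatorname{int}K$.*

1. *For each $i$, $2\int_0^\infty x_i^\top w_i(s)\,ds=1$.*
2. *If $y_i=t_ix_i$ with $t_i>0$, then $H(y)=H(x)-\sum_i\lambda_i^*\log t_i$.*
3. *$H(x)\ge-\log\langle v,x\rangle_*$.*
4. *If $\delta>0$ and $x-\delta v\in K$, then $H(x)\le\log(1/\delta)$.*
5. *$H(Px)\le H(x)$.*

*Proof* Let $f_i(s)=\|w_i(s)\|_2^2$. The squared norm of the projection onto a closed convex cone has gradient equal to twice the projection. Hence $f_i'(s)=-2x_i^\top w_i(s)$. Integrating gives (1), and Frullani's formula for $f_i$ gives (2).

For (3), put $c=\langle v,x\rangle_*>0$. Since $v\in K^*$, (4.3) gives $\|w(s)\|_*\ge\langle v,w(s)\rangle_*\ge1-cs$. Thus $\|w(s)\|_*\ge(1-cs)_+$, and Frullani's formula applies.

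For (4), write $sx-v=s(x-\delta v)+(s\delta-1)v$. Since $v\in K$, this gives $\|w(s)\|_*\le(1-\delta s)_+$, and Frullani's formula applies again.

For (5), note that $Px\in\operatorname{int}K$ and $sPx-v=Pp(s)-Pw(s)$, with $Pp(s)\in K$. The distance from $sPx-v$ to $K$ is therefore at most $\|Pw(s)\|_*\le\|w(s)\|_*$. □

In particular, $H\ge0$ on $\mathcal M\cap\operatorname{int}K$. The progress made in one iteration will be measured by

$$J(x)=E(x)+2\int_0^\infty E(w(s))\frac{ds}s.$$

**Lemma 4.3** *For $x\in\mathcal M\cap\operatorname{int}K$, we have $J(x)\ge\gamma H(x)/(2+H(x))$.*

*Proof* Put $c=\langle v,x\rangle_*\in(0,1]$, $\kappa=\sqrt{1-c^2}=\|x-cv\|_*$ and $\tau=\kappa/c$. Put also

$$\alpha(s)=\langle v,w(s)\rangle_*\ge0,\qquad\beta(s)=\|w(s)-\alpha(s)v\|_*,\qquad V=\int_0^\infty\beta(s)^2\frac{ds}s.$$

By (4.1), $J(x)\ge\gamma\Gamma$, where $\Gamma=\kappa^2+2V$. By Frullani's formula,

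$$H(x)=-\log c+\int_0^\infty\Big(\|w(s)\|_*^2-(1-cs)_+^2\Big)\frac{ds}s,$$

and $-\log c=\frac12\log(1+\tau^2)\le\tau^2/2$. We split the integral into three ranges.

For $s\le1/c$, we have $\|w(s)\|_*^2\le\|v-sx\|_*^2=(1-cs)^2+s^2\kappa^2$. This range contributes at most $\tau^2/2$.

The norm $\|w(s)\|_*$ is nonincreasing, because $f_i'\le0$, and it is at most $\tau$ at $s=1/c$. So the range $1/c\le s\le2/c$ contributes at most $\tau^2\log2$.

For $s\ge2/c$, (4.3) gives

$$0\le\|w\|_*^2=\langle w,v-sx\rangle_*\le\alpha(1-cs)+s\beta\kappa\le s(\beta\kappa-\alpha c/2).$$

Hence $\alpha\le2\tau\beta$, and this range contributes at most $(1+4\tau^2)V$.

Altogether $H(x)\le2\tau^2+(1+4\tau^2)V$. Multiplying by $c^2$ gives $c^2H(x)\le2\kappa^2+4V=2\Gamma$. Since $c^2\ge1-\Gamma$ and $H(x)\ge0$, it follows that $\Gamma\ge H(x)/(2+H(x))$. □

### 4.3 A Lyapunov function for both algorithms

A Gauss-Seidel step mixes old and new blocks. To handle this, we replace the matrix $\Lambda^*$ in the norm of (4.4) by a matrix adapted to the splitting. Put

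$$q(a,b)=a^\top(\Lambda^*a-La-Rb).$$

The construction below is a factorization of the kind that appears in Ando's theorem on the numerical radius [1].

**Lemma 4.4** *There is a real symmetric matrix $S$ such that $S$ and $\Lambda^*-S$ are positive semi-definite, $Sv$ and $(\Lambda^*-S)v$ lie in $K^*$, and*

$$2q(a,b)\ge E(a)+a^\top Sa-b^\top Sb\qquad\text{for all }a,b\in\mathbb R^n.\tag{4.5}$$

*Proof* For $|\zeta|=1$, Lemma 2.2(ii) gives

$$\rho\big((\Lambda^*)^{-1}(B+\zeta L+\bar\zeta L^\top)\big)\le\rho(P)=1.$$

Thus the Hermitian matrix $\Lambda^*-B-\zeta L-\bar\zeta L^\top$ is positive semi-definite on the unit circle.

The matrix Fejér-Riesz theorem [6, Theorem 2.1] states that a matrix Laurent polynomial of degree at most one that is positive semi-definite on the unit circle equals $(F_0+\zeta F_1)^{\mathsf H}(F_0+\zeta F_1)$ there, for some complex square matrices $F_0,F_1$. Comparing coefficients,

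$$F_0^{\mathsf H}F_0+F_1^{\mathsf H}F_1=\Lambda^*-B,\qquad F_0^{\mathsf H}F_1=-L.$$

Set $S=B+\operatorname{Re}(F_0^{\mathsf H}F_0)$, with the real part taken entrywise. Then $\Lambda^*-S=\operatorname{Re}(F_1^{\mathsf H}F_1)$, and both matrices are positive semi-definite. For real $a,b$,

$$\|F_1a+F_0b\|_2^2=a^\top(\Lambda^*-S)a-2b^\top La+b^\top(S-B)b.$$

At $a=b=v$ this nonnegative form equals $E(v)=0$, so its gradient vanishes there. This gives $(\Lambda^*-S)v=L^\top v$ and $Sv=(B+L)v$, and both vectors lie in $K^*$.

Finally, using $2a^\top La=a^\top(A-B)a$, we find

$$2q(a,b)-E(a)-a^\top Sa+b^\top Sb=(a-b)^\top B(a-b)+\|F_1a+F_0b\|_2^2\ge0.\qquad\square$$

For a symmetric matrix $T$ and $x\in\operatorname{int}K$, define

$$\Psi_T(x)=\frac12\big(x^\top Tx-v^\top Tv\big)+\int_0^\infty\Big(w(s)^\top Tw(s)-(1-s)_+^2\,v^\top Tv\Big)\frac{ds}s.$$

This is linear in $T$, and $\Psi_{\Lambda^*}=H$ on $\mathcal M\cap\operatorname{int}K$.

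**Lemma 4.5** *Let $x^{(0)}\in\mathcal M\cap\operatorname{int}K$ and $\psi_k=\Psi_S(x^{(k)})$. Then*

$$0\le\psi_k\le H(x^{(k)}),\qquad\psi_k-\psi_{k+1}\ge\tfrac12J(x^{(k+1)}).\tag{4.6}$$

*Proof* We first show that $\Psi_T\ge0$ if $T$ is positive semi-definite and $Tv\in K^*$. Put $d=v^\top T(x-v)$. By convexity, the first term of $\Psi_T(x)$ is at least $d$.

For $s\le1$, (4.3) gives $w(s)-(1-s)v=p(s)-s(x-v)$. By convexity and $v^\top Tp(s)\ge0$,

$$w(s)^\top Tw(s)-(1-s)^2v^\top Tv\ge2(1-s)\,v^\top T\big(p(s)-s(x-v)\big)\ge-2s(1-s)d.$$

For $s\ge1$ the integrand is nonnegative. So the integral is at least $-d$, and $\Psi_T\ge0$. Taking $T=S$ and $T=\Lambda^*-S$ proves the first part of (4.6).

Now write $x=x^{(k)}$ and $x^+=x^{(k+1)}$, and let $w,p$ and $w^+,p^+$ be the corresponding functions in (4.3). By (4.2),

$$z:=(\Lambda^*-L)x^+-Rx=(\Lambda^*-\Lambda^{(k)})x^+.$$

Each block $z_i$ is a multiple of the unit vector $x_i^+$. Lemma 4.2(1) therefore gives

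$$q(x^+,x)=(x^+)^\top z=2\int_0^\infty w^+(s)^\top z\,ds.\tag{4.7}$$

Since $(\Lambda^*-L)v=Rv$, we also have

$$sz=(\Lambda^*-L)(p^+-w^+)-R(p-w).$$

Multiply this identity by $(w^+)^\top$. We have $(w^+)^\top\Lambda^*p^+=0$ by (4.3), while $w^+\in K^*$ and $Lp^++Rp\in K$. Hence $s\,(w^+)^\top z\le-q(w^+,w)$. Together with (4.7), this yields

$$q(x^+,x)+2\int_0^\infty q\big(w^+(s),w(s)\big)\frac{ds}s\le0.$$

The integral converges because $q(v,v)=0$. Applying (4.5) to both terms gives $\frac12J(x^+)+\Psi_S(x^+)-\Psi_S(x)\le0$. □

### 4.4 The main theorem

**Theorem 4.6** *Suppose $A$ is symmetric, positive definite and $K$-nonnegative, and let $x^{(0)}\in\mathcal M\cap\operatorname{int}K$. Let $\delta\in(0,1]$ satisfy $x^{(0)}-\delta x^*\in K$. The choice $\delta=\min_i\operatorname{dist}(x_i^{(0)},\partial K_i)$ always qualifies.*

*(i) The Horst-Jacobi and Gauss-Seidel sequences each converge to a global maximizer of the MCP, and*

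$$1-\frac{r(x^{(k)})}{r^*}\le\frac{2\log(1/\delta)}k,\qquad k\ge1.$$

*(ii) If $\gamma>0$, both sequences satisfy*

$$1-\frac{r(x^{(k)})}{r^*}\le\|x^{(k)}-x^*\|_*^2\le\frac6\delta\Big(1+\frac\gamma4\Big)^{-k},\qquad k\ge0.$$

*(iii) The Horst-Jacobi sequence satisfies $r(x^{(k)})\ge\delta^{2/(2k+1)}r^*$ for all $k\ge0$.*

*Proof* The stated choice of $\delta$ qualifies because $\|x_i^*\|_2=1$. Put $r_k=r(x^{(k)})$ and $\epsilon_k=1-r_k$. The sequence $\epsilon_k$ is nonincreasing by Lemma 4.1. Since $J\ge E$, summing (4.6) gives

$$l\,\epsilon_k\le2\psi_{k-l},\qquad1\le l\le k.\tag{4.8}$$

Moreover, $\psi_0\le H(x^{(0)})\le\log(1/\delta)$ by Lemma 4.2(4).

(i) Take $l=k$ in (4.8). This gives the bound, and hence the limit supplied by Lemma 4.1 is a global maximizer.

(ii) The first inequality follows from (4.1). Put $\eta=\gamma/4$ and $\theta=2/(2+\psi_{k+1})\in(0,1]$. The function $t/(2+t)$ is increasing, so Lemmas 4.3 and 4.5 give

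$$\psi_k-\psi_{k+1}\ge\eta\theta\psi_{k+1}=2\eta(1-\theta).$$

For $g(t)=te^{t/2}$, it follows that

$$g(\psi_k)\ge(1+\eta\theta)e^{\eta(1-\theta)}g(\psi_{k+1})\ge(1+\eta)g(\psi_{k+1}).$$

Also $g(\psi_0)\le\delta^{-1/2}\log(1/\delta)\le2/(e\delta)$. Thus

$$\psi_k\le\frac{2}{e\delta}(1+\eta)^{-k}.$$

Let $l=\lceil1/\eta\rceil$, so that $l\gamma\ge4$ and $(1+\eta)^l\le5e/4$. Put $c_k=\langle v,x^{(k)}\rangle_*\in(0,1]$. For $k\ge l$, (4.1) and (4.8) give

$$\|x^{(k)}-v\|_*^2=2(1-c_k)\le2(1-c_k^2)\le\frac{2\epsilon_k}\gamma\le\psi_{k-l}\le\frac5{2\delta}(1+\eta)^{-k}.$$

For $k<l$ we have $(1+\eta)^k\le e$, so $\|x^{(k)}-v\|_*^2\le2\le6(1+\eta)^{-k}$.

(iii) The blocks of $Px^{(j)}$ are $(\lambda_i^{(j)}/\lambda_i^*)x_i^{(j+1)}$. By parts (5) and (2) of Lemma 4.2 and the concavity of the logarithm,

$$H(x^{(j)})-H(x^{(j+1)})\ge-\sum_i\lambda_i^*\log\frac{\lambda_i^{(j)}}{\lambda_i^*}\ge-\log\sum_i\lambda_i^{(j)}.$$

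For $j<k$, the Cauchy-Schwarz inequality gives

$$\sum_i\lambda_i^{(j)}=(x^{(j+1)})^\top Ax^{(j)}\le\sqrt{r_jr_{j+1}}\le r_k.$$

Likewise $\langle v,x^{(k)}\rangle_*=v^\top Ax^{(k)}\le\sqrt{r_k}$, so $H(x^{(k)})\ge-\frac12\log r_k$ by Lemma 4.2(3). Summing over $j<k$, we obtain

$$\log(1/\delta)\ge H(x^{(0)})\ge-\big(k+\tfrac12\big)\log r_k.\qquad\square$$

For nonnegative matrices we can also describe what happens on the boundary of the cone.

**Corollary 4.7** *Suppose $A$ is symmetric, positive definite and nonnegative, not necessarily irreducible. Let $N=\max_in_i$.*

*(i) From every positive $x^{(0)}\in\mathcal M$, both algorithms converge to a global maximizer. If all entries of $x_i^{(0)}$ equal $n_i^{-1/2}$, then for $k\ge1$,*

$$1-\frac{r(x^{(k)})}{r^*}\le\min\left\{\frac{\log N}k,\ 6\sqrt N\Big(1+\frac\gamma4\Big)^{-k}\right\},$$

*and the Horst-Jacobi algorithm satisfies $r(x^{(k)})\ge N^{-1/(2k+1)}r^*$.*

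*(ii) Let $x^{(0)}\in\mathcal M$ be nonnegative, and let $\mathcal I$ be the union of the connected components of the graph of $A$ that meet its support. Both algorithms converge to a maximizer of $r$ among the points of $\mathcal M$ supported on $\mathcal I$. Hence the limit is a global maximizer if and only if some global maximizer is supported on $\mathcal I$.*

*Proof* For (i), apply Theorem 4.6 with $K=\mathbb R^n_+$ and $\delta$ the smallest entry of $x^{(0)}$. The second bound is trivial when $\gamma=0$.

For (ii), the diagonal of $A$ is positive. So the iterates are defined, and the support of $x^{(k+1)}$ contains the support of $x^{(k)}$ together with its neighbours. The support never leaves $\mathcal I$, so it equals $\mathcal I$ after at most $n-1$ steps. Every block meets $\mathcal I$, and we may apply (i) to the principal submatrix on $\mathcal I$. □

When $A$ is irreducible, $\mathcal I$ contains every index, and (ii) is [21, Theorem 4.3]. Part (i) shows that the failure for reducible matrices noted in [21, Example 2] can occur only when the starting point has a zero entry.

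In Example 1, the starting point with blocks $u_i$ has $\delta=1/\sqrt2$. The Horst-Jacobi algorithm then satisfies $r(x^{(k)})\ge2^{-1/(2k+1)}r^*$ in all dimensions. In Example 2, both algorithms attain the network maximal correlation from any strictly increasing standardized scores.

## 5 The MEP versus the classical eigenvalue problem

For $m=1$ both algorithms are the power method, and Theorem 4.6 applies to every positive definite $A$. Let $u$ be a unit dominant eigenvector with $c_0=u^\top x^{(0)}>0$. For each $\theta>0$, the cone

$$K=\{y:u^\top y\ge\theta\|y-(u^\top y)u\|_2\}$$

is invariant, and we may take $x^*=u$. Any $\delta<c_0$ is admissible once $\theta$ is small. Part (iii) thus gives $r(x^{(k)})\ge c_0^{2/(2k+1)}r^*$, a form of the familiar gap-independent estimate for the power method; compare [10, Proposition 3]. Table 1 summarizes the correspondence.

**Table 1** Iteration counts for positive definite $A$ and a target accuracy $\varepsilon\le1/2$

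| | Power method | MEP with $K$-nonnegative $A$, any $m$ |
|---|---|---|
| Quality of the start | overlap $c_0$ | $\delta$ |
| Gap $\gamma$ | of $A/\rho(A)$ | of $(\Lambda^*)^{-1}A$ |
| Relative error $\varepsilon$ in $r$ | $O(\varepsilon^{-1}\log(1/c_0))$ | $O(\varepsilon^{-1}\log(1/\delta))$ |
| Squared distance $\varepsilon$, if $\gamma>0$ | $O(\gamma^{-1}\log(1/(c_0\varepsilon)))$ | $O(\gamma^{-1}\log(1/(\delta\varepsilon)))$ |

The orders cannot be improved, even for nonnegative matrices.

*Example 3* Let $m=1$, $N\ge3$ and $A=\operatorname{diag}\{1,tI^{[N-1]}\}$ with $0<t<1$. Use the uniform starting point. Then $r^*=1$ and $\gamma=1-t$. With $a_k=(N-1)t^{2k}$,

$$1-r(x^{(k)})=(1-t)\frac{a_k}{1+a_k},\qquad\|x^{(k)}-x^*\|_*^2\ge\frac{a_k}{1+a_k}.$$

* For $t=(N-1)^{-1/(2k)}$, the error is $\frac12\big(1-(N-1)^{-1/(2k)}\big)$. This is of order $\min\{1,(\log N)/k\}$.
* For $t=(N-1)^{-1/(2k+1)}$, we get $r(x^{(k)})=2t/(1+t)\le2(N-1)^{-1/(2k+1)}$. Letting $N\to\infty$ shows that the exponent in Theorem 4.6(iii) is optimal for every $k$.
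* If $\gamma\le1/2$, reaching squared distance $\varepsilon\le1/2$ requires $a_k\le2\varepsilon$. Hence $k\ge(4\gamma)^{-1}\log\big((N-1)/(2\varepsilon)\big)$.

The first two statements carry over to any $m$, for both algorithms, by repeating $A$ along the block diagonal.

## 6 Estimation of multivariate eigenvalues

The iterates also approximate each multivariate eigenvalue, even when the maximizer is not unique. For $x\in\mathcal M$, put $\lambda_i(x)=x_i^\top(Ax)_i$.

**Corollary 6.1** *Under the assumptions of Theorem 4.6, both algorithms satisfy*

$$\sum_{i=1}^m\frac{\big(\lambda_i(x^{(k)})-\lambda_i^*\big)^2}{\lambda_i^*}\le r^*-r(x^{(k)})\le\frac{2r^*\log(1/\delta)}k,\qquad k\ge1.$$

*Proof* Let $x=x^{(k)}$ and $h=(\Lambda^*-A)x$. Then $\lambda_i^*-\lambda_i(x)=x_i^\top h_i$, so the sum is at most $h^\top(\Lambda^*)^{-1}h$. The eigenvalues of $I^{[n]}-P$ lie in $[0,1]$, and therefore

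$$h^\top(\Lambda^*)^{-1}h\le x^\top(\Lambda^*-A)x=r^*-r(x).$$

Theorem 4.6(i) completes the proof. □

## 7 Concluding remarks

For a positive definite matrix that preserves a product of proper cones, the Horst-Jacobi and Gauss-Seidel algorithms solve the MCP globally from every interior starting point. Their worst-case iteration counts have the same order as those of the power method, for any number of sets. This removes irreducibility from the theorem of [21] for interior starting points, extends it beyond entrywise nonnegativity, and makes it quantitative.

Some questions remain. We do not claim that the constants in Theorem 4.6(i) and (ii) are best possible, and we do not know whether (iii) holds for the Gauss-Seidel algorithm. An invariant product cone is only a sufficient condition for global convergence. The algorithms need a point of its interior, and we give no general procedure for finding one.
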